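\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Power indices as wiretapping strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spanning connectivity game, the players are the edges of a multigraph, and a coalition wins if it connects all $n$ nodes. Suppose that a spy taps one edge, chosen with probability equal to its power index, and that the opponent, knowing this rule, communicates over a spanning tree. We ask what fraction of the optimal interception probability the spy keeps on the worst graph. Equivalently, we compare the payoff of the poorest winning coalition under the index and under the nucleolus. The fraction is shown to be $(\frac12+o(1))\ln\ln n/\ln n$ for the Shapley-Shubik index, $(1+o(1))/\log_2 n$ for the Banzhaf index, and $1/(n-1)$ for the Holler and Deegan-Packel indices. Moreover, the Shapley-Shubik index is asymptotically optimal, including the constant, among all normalized semivalues that are fixed independently of $n$. For spanning games on matroids of rank $r$, it keeps the fraction $(1+o(1))/\ln r$ and is optimal in the same sense, whereas the Banzhaf index keeps only $\Theta(1/r)$.
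\end{abstract}

\section{Introduction}

This paper asks how much is lost when a voting power index is used to allocate resources against an adversary. Aziz, Lachish, Paterson and Savani~\cite{SCG} introduced the \emph{spanning connectivity game (SCG)} in order to measure the importance of the links of a network. One use that they suggest is to intercept messages, by dividing the effort among the channels according to their power. They close by remarking that the nucleolus, being easier to compute, may be the better allocation. In a companion paper~\cite{Wiretap} they prove that the nucleolus is in fact an optimal strategy for a wiretapper. It remains to find out whether the original suggestion is any good.

There is reason to doubt it. A power index is an average over coalitions, while the opponent picks the one winning coalition with the least power. When only two terminals have to be connected, the Shapley-Shubik index can miss the optimum by a factor of order $\sqrt n$ (Example~\ref{ExTwoTerminal}).

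We show that in an SCG with $n$ nodes it misses by a factor of at most $(2+o(1))\ln n/\ln\ln n$, and that this is tight. The Shapley-Shubik and Banzhaf indices belong to the family of normalized semivalues, and our main result is that no fixed member of this family has an asymptotically better worst case. The Banzhaf index is worse by a factor of order $\ln\ln n$. The Holler and Deegan-Packel indices, which are the ones computable in polynomial time in~\cite{SCG}, lose a factor of $n-1$.

Section~\ref{SecRelated} discusses earlier work, and Section~\ref{SecPrelim} defines the games and the ratio that we study. Section~\ref{SecLower} proves guarantees for the Banzhaf and Shapley-Shubik indices. Section~\ref{SecUpper} shows that these are tight, and treats all semivalues. Section~\ref{SecMatroid} passes from graphs to matroids. Section~\ref{SecOther} deals with the Holler and Deegan-Packel indices. Section~\ref{SecConc} collects the results and lists some open problems.

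\section{Related work}\label{SecRelated}

Computing Banzhaf values and Shapley-Shubik indices of SCGs is \#P-complete~\cite{SCG}. The closest work to ours is~\cite{Wiretap}, which defines the wiretap game, shows that its value is the reciprocal of the strength of the graph, and identifies the optimal strategies of the wiretapper with the least core of the SCG. Szeszl\'er~\cite{Szeszler} studies such zero-sum games on matroids. The core and nucleolus of related packing games are treated in~\cite{BB,LXCF}. These papers find exact solutions, and we know of no earlier bound on how well a power index does in their place. Power indices of weighted voting games are compared with the weights in~\cite{Kurz}, and Shapley values of edges in a different connectivity game are studied in~\cite{Loebl}.

Several of our tools are borrowed. We use Owen's integral formula for the Shapley value~\cite{Owen} and the description of semivalues by Dubey, Neyman and Weber~\cite{DNW}. Karger controls network reliability by counting cuts~\cite{KargerRel}, and counts cuts by recording where they cross a spanning tree~\cite{KargerCut}. Proposition~\ref{PropFixedP} applies the latter idea to the opponent's tree. Lemma~\ref{LemSampling} is a continuous-time form of a standard sampling argument for matroids~\cite{KargerMat}. The pendant bundles in our examples form the dual of the tribes function of Ben-Or and Linial~\cite{BL}.

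\section{Preliminaries}\label{SecPrelim}

\subsection{Graph Theory}

Throughout, $G=(V,E)$ is a connected multigraph without loops, with $n\geq3$ nodes. Parallel edges are distinct elements of $E$, and the edges joining a given pair of nodes form a \emph{bundle}.

\begin{definition}
A \emph{cut} is the set of edges between the two sides of a partition of $V$ into two nonempty parts. It is a \emph{bond} if both sides induce connected subgraphs. The smallest size of a cut is denoted by $\lambda$.
\end{definition}

If $W$ is the edge set of a spanning tree and $B$ is a cut, then $W\cap B$ is nonempty. It also determines $B$, because two nodes lie on the same side exactly when the path between them in $W$ has an even number of edges in $B$.

\subsection{Coalitional Game Theory}

The players of the SCG are the edges. A coalition $S\subseteq E$ \emph{wins} if $(V,S)$ is connected, and an edge $e$ is \emph{critical} in $S$ if $S$ wins and $S\setminus\{e\}$ does not. For a vector $x$ indexed by $E$, we write $x(S)=\sum_{e\in S}x_e$.

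Let $S_p$ be a random coalition containing each edge independently with probability $p$. We always write $q=1-p$. Let $R(p)$ be the probability that $S_p$ wins, and let $I_e(p)$ be the probability that $e$ is critical in $S_p\cup\{e\}$. Put $I_A(p)=\sum_{e\in A}I_e(p)$. Differentiating with respect to each edge's probability in turn gives $R'(p)=I_E(p)$.

\begin{definition}
Let $\xi$ be a probability measure on $[0,1]$ that gives positive mass to the open interval $(0,1)$. The \emph{semivalue} $\psi$ and the \emph{normalized semivalue} $x^\xi$ are
$$\psi_e=\int I_e(p)\,d\xi(p),\qquad x^\xi_e=\frac{\psi_e}{\psi(E)}.$$
The point mass at $1/2$ gives the \emph{Banzhaf index} $\beta$. The uniform measure gives the \emph{Shapley-Shubik index} $\phi_e=\int_0^1I_e(p)\,dp$.
\end{definition}

The condition on $\xi$ only excludes measures for which $\psi$ vanishes on all bridgeless graphs. The index $\phi_e$ is also the probability that $e$ is \emph{pivotal}, that is, completes the first winning coalition when the edges arrive in a uniformly random order~\cite{Owen}.

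\begin{definition}
The \emph{guarantee} of a probability distribution $x$ on $E$ is $\val(x)=\min_W x(W)$, where $W$ ranges over spanning trees. Let $\opt=\max_x\val(x)$. The \emph{ratio} of $x$ is $\rho(x)=\val(x)/\opt$. For a power index $X$, we let $\rho_n(X)$ be the infimum of its ratio over connected multigraphs with $n$ nodes.
\end{definition}

Thus $\val(x)$ is the probability of interception against a best response. It is also the payoff of the poorest winning coalition. The nucleolus attains $\opt$, and by~\cite[Corollary~1]{Wiretap},
$$\opt=\max_{\Pi}\frac{|\Pi|-1}{|\delta(\Pi)|},$$
where $\Pi$ ranges over partitions of $V$ into at least two parts and $\delta(\Pi)$ is the set of edges between different parts. Since $|\delta(\Pi)|\geq\lambda|\Pi|/2$, we have
\begin{equation}\label{EqOpt}
\opt\leq\min\{1,\,2/\lambda\}.
\end{equation}

The ratio makes sense in any simple game, with minimal winning coalitions in place of spanning trees. It can be polynomially small even in a close relative of the SCG.

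\begin{example}\label{ExTwoTerminal}
Join a source to a node $u$ by an edge $z$, and join $u$ to a sink by internally disjoint paths $A$ and $B$ with $k$ and $k^2$ edges. Let a coalition win if it connects the source to the sink. Tapping $z$ gives $\opt=1$. The game is the sum of the unanimity games on $A\cup\{z\}$ and $B\cup\{z\}$, minus the unanimity game on all the edges. Hence
$$\phi(B\cup\{z\})=1-\phi(A)=1-\frac{k}{k+1}+\frac{k}{k^2+k+1}\leq\frac2k,$$
while the number of nodes is $k^2+k+1$.
\end{example}

\section{Guarantees of power indices}\label{SecLower}

Fix $0<p<1$. For a bond $B$, let $c(B)$ be the probability that the components of $(V,S_p)$ are exactly the two sides of $B$. Then $Z=\sum_Bc(B)$ is the probability of having exactly two components, and $\mu(B)=c(B)/Z$ is a probability distribution on bonds. Both $Z$ and $R(p)$ may be exponentially small, so we compare them with each other.

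\begin{lemma}\label{LemBonds}
For every edge $e$ and every bond $B$,
$$\text{\rm(a)}\ \ qI_e(p)=\sum_{B'\ni e}c(B'),\qquad
\text{\rm(b)}\ \ c(B)\leq\frac{R(p)}{q^{-|B|}-1},\qquad
\text{\rm(c)}\ \ Z\geq\frac{R(p)}{q^{-\lambda}-1}.$$
\end{lemma}
\begin{proof}
(a) Both sides are the probability that $S_p$ has exactly two components and $e$ joins them.

(b) Let $\alpha$ be the probability that both sides of $B$ are internally connected. Then $c(B)=\alpha q^{|B|}$ and $R(p)\geq\alpha(1-q^{|B|})$.

(c) Fix a cut $B_0$ of size $\lambda$. From a winning coalition $S$, delete the edges of $S\cap B_0$ in a fixed order until the coalition first loses. The result $S'$ has exactly two components. We have $S=S'\cup D$ for a nonempty set $D\subseteq B_0\setminus S'$, and the probability of $S$ is $(p/q)^{|D|}$ times that of $S'$. Summing over $S'$ and $D$ gives
$$R(p)\leq Z\bigl((1+p/q)^\lambda-1\bigr)=Z(q^{-\lambda}-1).$$
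\end{proof}

The next proposition says that, on average under $\mu$, a bond can only be large if it crosses the opponent's tree many times.

\begin{proposition}\label{PropFixedP}
For every spanning tree $W$ and every $0<p<1$,
$$I_E(p)\leq\left(\lambda+\frac{\ln(2n)}{\ln(1/q)}\right)I_W(p).$$
\end{proposition}
\begin{proof}
By parts (b) and (c) of Lemma~\ref{LemBonds}, and since $|B|\geq\lambda$,
\begin{equation}\label{EqMu}
\mu(B)\leq\frac{q^{-\lambda}-1}{q^{-|B|}-1}\leq q^{|B|-\lambda}.
\end{equation}
Put $j(B)=|W\cap B|$. Distinct bonds meet $W$ in distinct nonempty sets, so
$$\sum_B(2n)^{-j(B)}\leq\Bigl(1+\frac1{2n}\Bigr)^{n-1}-1<1.$$
By Jensen's inequality, $\Ex_\mu\ln\bigl((2n)^{-j(B)}/\mu(B)\bigr)\leq0$. Together with~\eqref{EqMu}, this gives
$$(\Ex_\mu|B|-\lambda)\ln(1/q)\leq\Ex_\mu\ln\frac1{\mu(B)}\leq\ln(2n)\,\Ex_\mu j(B).$$
As $j(B)\geq1$, it follows that $\Ex_\mu|B|\leq\bigl(\lambda+\ln(2n)/\ln(1/q)\bigr)\Ex_\mu j(B)$. Finally, Lemma~\ref{LemBonds}(a) gives $I_E(p)=(Z/q)\,\Ex_\mu|B|$ and $I_W(p)=(Z/q)\,\Ex_\mu j(B)$.
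\end{proof}

\begin{corollary}\label{CorBanzhaf}
If $\xi$ is the point mass at $p\in(0,1)$, then
$$\frac1{\rho(x^\xi)}\leq2+\min\Bigl\{1,\frac2\lambda\Bigr\}\frac{\ln(2n)}{\ln(1/q)}.$$
In particular, $\rho_n(\beta)\geq1/(3+\log_2n)$.
\end{corollary}
\begin{proof}
Multiply the bound on $I_E(p)/I_W(p)$ by $\opt$ and use~\eqref{EqOpt}.
\end{proof}

The Shapley-Shubik index gains from averaging over $p$. If the graph tends to become connected late, then Proposition~\ref{PropFixedP} is applied where it is strong. If it tends to become connected early, then a minimum cut has a fair chance of being the last obstacle.

\begin{proposition}\label{PropShapley}
For every $y>0$,
$$\frac1{\val(\phi)}\leq\lambda\left(1+e^y+\frac{\ln(2n)}y\right).$$
Consequently, $\rho_n(\phi)\geq(\frac12-o(1))\ln\ln n/\ln n$.
\end{proposition}
\begin{proof}
Let $W$ be a spanning tree. Put $L=\ln(2n)$ and $p_0=1-e^{-y/\lambda}$, and consider $p_0\leq p<1$.

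Since $\ln(1/q)\geq y/\lambda$, Proposition~\ref{PropFixedP} gives $R'(p)\leq\lambda(1+L/y)I_W(p)$. Integrating from $p_0$ to $1$, we obtain
\begin{equation}\label{EqLate}
1-R(p_0)\leq\lambda(1+L/y)\,\phi(W).
\end{equation}
Since $W$ meets every bond, parts (a) and (c) of Lemma~\ref{LemBonds} give $I_W(p)\geq Z/q\geq R(p_0)q^{\lambda-1}$. The integral of $q^{\lambda-1}$ from $p_0$ to $1$ is $e^{-y}/\lambda$. Therefore
\begin{equation}\label{EqEarly}
R(p_0)\leq\lambda e^y\,\phi(W).
\end{equation}
Adding~\eqref{EqLate} and~\eqref{EqEarly} proves the first claim.

For large $n$, take $y=\ln L-2\ln\ln L$, so that $e^y=L/(\ln L)^2$. By~\eqref{EqOpt}, $1/\rho(\phi)\leq2(1+e^y+L/y)=(2+o(1))L/\ln L$.
\end{proof}

A spy can play $\phi$ without computing it. It is enough to shuffle the edges and tap the one that completes connectivity.

\section{Worst cases for semivalues}\label{SecUpper}

We now show that no fixed semivalue improves on Proposition~\ref{PropShapley}. For $\ell\geq3$, let $G(\ell,s,N,k)$ be a cycle on $\ell$ nodes in which every link is a bundle of $s$ edges, together with $N$ pendant nodes. Each pendant node is joined to the first node of the cycle by a bundle of $k$ edges. Let $C$ be the set of cycle edges and $P$ the set of pendant edges. The pendant bundles are decoys: they will attract nearly all the power, although the spy should tap the cycle.

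Every spanning tree has $\ell-1$ edges in $C$ and $N$ edges in $P$. The uniform distribution on $C$ shows that $\opt\geq(\ell-1)/(\ell s)$. By symmetry, $x=x^\xi$ is constant on $C$ and on $P$, so that $\val(x)=x(C)(\ell-1)/(\ell s)+x(P)/k$. Hence
\begin{equation}\label{EqDecoy}
\rho(x^\xi)\leq\frac{\psi(C)}{\psi(P)}+\frac{\ell}{\ell-1}\cdot\frac sk.
\end{equation}
A cycle edge is critical when the rest of its bundle is absent, exactly one other cycle bundle is wholly absent, and no pendant bundle is wholly absent. Pendant edges are similar. Writing $R_C(p)$ for the probability that the cycle nodes are connected, we have
\begin{align}
I_C(p)&=\ell(\ell-1)s\,q^{2s-1}(1-q^s)^{\ell-2}(1-q^k)^N,\label{EqIC}\\
I_P(p)&=Nk\,q^{k-1}(1-q^k)^{N-1}R_C(p).\label{EqIP}
\end{align}
The function $I_P$ has a narrow peak near $q^k=1/N$. The following lemma moves this peak to a place where $\xi$ has enough mass. It assumes no regularity of $\xi$.

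\begin{lemma}\label{LemPeak}
Fix $\xi$, $0<\varepsilon<1/2$ and $a>0$ such that
$$\gamma=\xi\{p: a\leq\ln(1/q)\leq(1+\varepsilon)a\}>0.$$
For every sufficiently large $N$, there is an integer $k$ with $\frac{\ln N}{(1+\varepsilon)a}\leq k\leq\frac{\ln N}a+1$ such that
\begin{enumerate}
\item $\int_{\ln(1/q)\geq a}Nk\,q^{k-1}(1-q^k)^{N-1}\,d\xi(p)\geq\gamma/6$;
\item $(1-q^k)^{N-1}\leq\exp(-N^{\varepsilon/2})$ whenever $\ln(1/q)\leq(1-\varepsilon)a$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the set defining $\gamma$, the positive integer $\lfloor\ln N/\ln(1/q)\rfloor+1$ lies in the stated range. Some value $k$ is therefore taken on a set $Q$ with $\xi(Q)\geq\gamma/(\frac{\ln N}a+1)$. For large $N$, this gives $k\,\xi(Q)\geq\gamma/2$. On $Q$ we have $q^k<1/N\leq q^{k-1}$, so the integrand is at least $k(1-1/N)^{N-1}\geq k/3$. This proves the first part.

If $\ln(1/q)\leq(1-\varepsilon)a$, then $q^k\geq e^{-a}N^{\varepsilon-1}$. The second part follows from $1-q^k\leq\exp(-q^k)$.
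\end{proof}

\begin{proposition}\label{PropSemivalue}
For every fixed measure $\xi$,
$$\limsup_{n\to\infty}\ \rho_n(x^\xi)\,\frac{\ln n}{\ln\ln n}\leq\frac12.$$
\end{proposition}
\begin{proof}
Fix $0<\varepsilon<1/2$ and $\ell\geq3$. Countably many intervals $[a,(1+\varepsilon)a]$ cover $(0,\infty)$, so some $a$ satisfies the hypothesis of Lemma~\ref{LemPeak}. Consider $G(\ell,s,N,k)$, where $N=n-\ell$, the integer $k$ is given by the lemma, and
$$s=\left\lceil\frac{(1+\varepsilon)\ln\ln n}{2(1-\varepsilon)a}\right\rceil.$$
Implied constants may depend on $\xi,\varepsilon,\ell$ and $a$.

If $\ln(1/q)\geq a$, then $R_C(p)\geq1-\ell^2e^{-2sa}\geq1/2$ for large $n$. By~\eqref{EqIP} and the first part of the lemma, $\psi(P)\geq\gamma/12$.

If $\ln(1/q)\geq(1-\varepsilon)a$, which includes $p=1$, then $q^{2s-1}\leq e^a(\ln n)^{-1-\varepsilon}$. For all other $p$, the second part of the lemma applies. By~\eqref{EqIC}, we have $I_C(p)=O(s(\ln n)^{-1-\varepsilon})$ uniformly in $p$. Thus $\psi(C)=o(1/\ln n)$.

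Now~\eqref{EqDecoy} and the lower bound on $k$ give
$$\rho(x^\xi)\leq\left(\frac\ell{\ell-1}\cdot\frac{(1+\varepsilon)^2}{2(1-\varepsilon)}+o(1)\right)\frac{\ln\ln n}{\ln n}.$$
Take the upper limit in $n$, and then let $\varepsilon\to0$ and $\ell\to\infty$.
\end{proof}

Propositions~\ref{PropShapley} and~\ref{PropSemivalue} together give our main result.

\begin{corollary}
We have $\rho_n(\phi)=(\frac12+o(1))\ln\ln n/\ln n$. Every fixed normalized semivalue satisfies $\rho_n(x^\xi)\leq(1+o(1))\rho_n(\phi)$.
\end{corollary}

The Banzhaf index is strictly worse.

\begin{proposition}\label{PropBanzhafTight}
We have $\rho_n(\beta)=(1+o(1))/\log_2n$.
\end{proposition}
\begin{proof}
The lower bound is in Corollary~\ref{CorBanzhaf}. Take a single edge $z$, and join $N=n-2$ pendant nodes to one of its ends by bundles of $k=\lfloor\log_2(N/\ln N)\rfloor$ edges. Then $\opt=1$. At $p=1/2$ we have $I_z=(1-2^{-k})^N$ and $I_P=Nk2^{1-k}(1-2^{-k})^{N-1}$. Therefore
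$$\val(\beta)\leq\frac{I_z}{I_P}+\frac1k\leq\frac1k\Bigl(\frac{2^{k-1}}N+1\Bigr)=\frac{1+o(1)}{\log_2n}.$$
\end{proof}

Parallel edges are not the cause of these bounds.

\begin{proposition}
Propositions~\ref{PropSemivalue} and~\ref{PropBanzhafTight} remain true if the infimum defining $\rho_n$ is taken over simple graphs only.
\end{proposition}
\begin{proof}
Let $G$ be either construction, and call its $\ell$ non-pendant nodes hubs. In the second construction, the hubs are the two ends of $z$ and $\ell=2$. Put $h=\lceil\ln^2n\rceil$ and use $N=n-\ell h$ pendant nodes, which does not affect the estimates above. Replace each hub by a clique on $h$ nodes, and attach the edges of each bundle to distinct clique nodes. This is possible because $s,k=O(\ln n)$. We obtain a simple graph $G'$ with $n$ nodes. Every spanning tree of $G'$ contains a winning coalition of $G$, so $\opt$ does not decrease.

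Suppose that $\ln(1/q)\geq(1-\varepsilon)a$ in the first construction, or that $p=1/2$ in the second. The probability that $S_p$ fails to be 2-edge-connected inside some clique is at most
$$\ell\sum_{1\leq i\leq h/2}h^{i+2}q^{ih/2-1}=n^{-\omega(1)}.$$
Outside this event, no clique edge is critical, and any other edge is critical in $G'$ exactly when it is critical in $G$. For the remaining $p$ in the first construction, a critical edge requires that no pendant node away from it is isolated. Thus $I_e(p)\leq(1-q^k)^{N-1}=n^{-\omega(1)}$ in both graphs.

It follows that each $\psi_e$ changes by $n^{-\omega(1)}$, where clique edges start from zero. There are at most $n^2$ edges, and $\psi(E)\geq n^{-O(1)}$ in both constructions. So the normalized index changes by $n^{-\omega(1)}$ in total. Extending a spanning tree of $G$ by trees inside the cliques shows that the guarantee grows by at most $n^{-\omega(1)}$. The same holds for the ratio, since $\opt\geq1/n^2$.
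\end{proof}

It matters that $\xi$ is fixed. If the spy may tune it to the size of the network, the answer becomes a constant.

\begin{proposition}
We have $\frac12\leq\sup_\xi\rho_n(x^\xi)\leq\frac12+O(n^{-1/3})$.
\end{proposition}
\begin{proof}
For the lower bound, let $p\to1$ in Corollary~\ref{CorBanzhaf}. For the upper bound, consider $G(\ell,1,N,2)$ with $\ell=\lceil n^{1/3}\rceil$ and $N=n-\ell$. Here $R_C(p)\geq p^{\ell-1}$ and $1-q^2\leq2p$. By~\eqref{EqIC} and~\eqref{EqIP}, $I_C(p)\leq(\ell^2/N)I_P(p)$ for every $p$. Thus~\eqref{EqDecoy} gives $\rho(x^\xi)\leq\ell^2/N+\ell/(2\ell-2)$ for every $\xi$.
\end{proof}

\section{Spanning games on matroids}\label{SecMatroid}

Consider a matroid on $E$ of rank $r\geq2$, with rank function $\rk$ and closure $\cl$. In its \emph{spanning game}, a coalition wins if it contains a basis. The SCG is the case of a graphic matroid, with $r=n-1$. Our definitions carry over with bases in place of spanning trees. We write $\rho^*_r(X)$ for the infimum of the ratio of $X$ over all matroids of rank $r$, with any number of elements.

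Edmonds~\cite{Edmonds} proved that there are $k$ disjoint bases if and only if $|E\setminus A|\geq k(r-\rk A)$ for all $A\subseteq E$. Applying this after replacing each element by many parallel copies, and using linear programming duality, gives
\begin{equation}\label{EqOptMatroid}
\opt=\max_{A:\,\rk A<r}\frac{r-\rk A}{|E\setminus A|}.
\end{equation}

The argument of Section~\ref{SecLower} breaks down in two places. A cocircuit is not determined by its intersection with a basis, and $\opt$ can be far larger than the reciprocal of the smallest size of a cocircuit. We use a random process instead. Let the elements arrive at independent exponential times of mean $1$, and let $S(t)$ be the set that has arrived by time $t$. Let $\Gamma_j$ denote a sum of $j$ independent exponential variables of mean $1$.

\begin{lemma}\label{LemSampling}
Let $D\subseteq E$ have rank $r-j$, where $j\geq1$, and let $t,y>0$. The probability that at least $y$ elements lie outside $\cl(D\cup S(t))$ is at most $\Pr(\Gamma_j>ty)$.
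\end{lemma}
\begin{proof}
The flat $F_u=\cl(D\cup S(u))$ is a Markov process. It jumps at rate $|E\setminus F_u|$, and each jump raises its rank by one. Its $i$th holding time is $Y_i$ divided by the current rate, where the $Y_i$ are independent exponentials of mean $1$. On the event in question, there are fewer than $j$ jumps by time $t$, and the rate is at least $y$ throughout. Hence $(Y_1+\dots+Y_j)/y>t$.
\end{proof}

\begin{proposition}\label{PropMatroidLower}
We have $\rho^*_r(\phi)\geq(1-o(1))/\ln r$.
\end{proposition}
\begin{proof}
Fix a basis $W$. Let $T$ be the first time at which $S(t)$ spans, and let $B$ be the complement of $\cl(S(t))$ when the rank first reaches $r-1$. By memorylessness, the pivotal element is uniform in $B$. Put
$$\Lambda=\ln r+3\ln\ln r,\qquad X=\Lambda\,|W\cap B|/|B|,$$
so that $\phi(W)=\Ex X/\Lambda$. We show that $X$ nearly dominates $T$.

Fix $t>0$ and a nonempty set $J\subseteq W$ of size $j$. Suppose that $X<t<T$ and $W\cap B=J$. Then the hyperplane $E\setminus B$ contains $W\setminus J$ and $S(t)$, and $|B|>j\Lambda/t$. By Lemma~\ref{LemSampling} with $D=W\setminus J$ and the Chernoff bound, this has probability at most
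$$\Pr(\Gamma_j>j\Lambda)\leq(\Lambda e^{1-\Lambda})^j.$$
Summing over $J$ gives
$$\Pr(X<t<T)\leq\delta:=(1+\Lambda e^{1-\Lambda})^r-1=O(1/\ln^2r).$$
Thus $\Pr(X\geq t)\geq\Pr(T>t)-\delta$. Integrating over $0<t<K\,\opt$, where $K=\ln r$, we obtain
$$\Ex X\geq\Ex\min\{T,K\,\opt\}-K\delta\,\opt.$$

Let $A$ attain the maximum in~\eqref{EqOptMatroid}, and put $d=r-\rk A$. At least $d$ elements of $E\setminus A$ must arrive by time $T$, and they arrive at total rate at most $|E\setminus A|=d/\opt$. So $T$ stochastically dominates $\opt\cdot Y$, where $Y=\Gamma_d/d$. We have $\Ex Y=1$, $\Ex Y^2\leq2$ and $\min\{Y,K\}\geq Y-Y^2/(4K)$. Therefore
$$\phi(W)\geq\Bigl(1-\frac1{2K}-K\delta\Bigr)\frac{\opt}\Lambda=(1-o(1))\frac{\opt}{\ln r}.$$
\end{proof}

Once again, no fixed semivalue does asymptotically better.

\begin{proposition}\label{PropMatroidUpper}
For every fixed measure $\xi$, we have $\rho_r^*(x^\xi)\leq(1+o(1))/\ln r$. In particular, $\rho^*_r(\phi)=(1+o(1))/\ln r$. If $\xi$ gives no mass to some interval $(0,p_0)$ with $p_0>0$, then $\rho_r^*(x^\xi)=O(1/r)$.
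\end{proposition}
\begin{proof}
Take the direct sum of a uniform matroid of rank $d$ on a set $C$ of $bd$ elements and $N=r-d$ parallel classes of size $k$, whose union is $P$. The uniform distribution on $C$ gives $\opt\geq1/b$. As in~\eqref{EqDecoy},
$$\rho(x^\xi)\leq\psi(C)/\psi(P)+b/k.$$
Formula~\eqref{EqIP} holds, with $R_C(p)$ the probability that $|S_p\cap C|\geq d$. Moreover,
$$I_C(p)=bd\,\Pr\bigl(\mathrm{Bin}(bd-1,p)=d-1\bigr)(1-q^k)^N.$$
Fix $b$ and $p_0>1/b$. By Hoeffding's inequality, there is $c>0$ such that, for large $d$ and all $p\geq p_0$,
\begin{equation}\label{EqHoeffding}
I_C(p)\leq e^{-cd}\quad\text{and}\quad R_C(p)\geq1/2.
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose that $\xi$ gives no mass to $(0,p_0)$. Take $b=\lfloor1/p_0\rfloor+1$ and $N=1$. As $I_C(0)=0$, we have $\psi(C)\leq e^{-cd}$. Choose $q_1\in(0,1)$ such that $\gamma=\xi([p_0,1-q_1])>0$, and put $k=\lfloor cd/(2\ln(1/q_1))\rfloor$. Then $\psi(P)\geq\gamma q_1^{k-1}/2\geq\gamma e^{-cd/2}/2$. The ratio is $O(1/r)$.

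\item Otherwise, for each $0<\varepsilon<1/2$ there are arbitrarily small $a$ satisfying the hypothesis of Lemma~\ref{LemPeak}. Fix one, and put $p_0=1-e^{-(1-\varepsilon)a}$, $b=\lfloor1/p_0\rfloor+1$ and $d=\lceil\sqrt r\,\rceil$. Take $k$ from the lemma. By the lemma and~\eqref{EqHoeffding}, $\psi(P)\geq\gamma/12$ and $\psi(C)\leq e^{-cd}+bd\exp(-N^{\varepsilon/2})$. Hence
$$\limsup_{r\to\infty}\rho_r^*(x^\xi)\ln r\leq(1+\varepsilon)ab.$$
As $a\to0$, the right-hand side tends to $(1+\varepsilon)/(1-\varepsilon)$. Now let $\varepsilon\to0$.\qedhere
\end{enumerate}
\end{proof}

On matroids, the two classical indices are much further apart than on graphs.

\begin{proposition}
We have $\rho_r^*(\beta)=\Theta(1/r)$.
\end{proposition}
\begin{proof}
The upper bound is in Proposition~\ref{PropMatroidUpper}. For the lower bound, put $p=1/2$, and let $\lambda$ be the smallest size of a cocircuit. For a cocircuit $B$, let $c(B)$ be the probability that $\cl(S_p)=E\setminus B$, and define $Z$ and $\mu$ as before. Parts (a) and (c) of Lemma~\ref{LemBonds} hold with the same proofs, reading ``rank $r-1$'' for ``two components''. Every basis meets every cocircuit, so (a) gives $\val(\beta)\geq1/\Ex_\mu|B|$. Since $R(1/2)\geq2^{-r}$, part (c) gives $Z\geq2^{-r-\lambda}$.

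Apply Lemma~\ref{LemSampling} with $D=\emptyset$ and $t=\ln2$. As $\Ex\exp(\Gamma_r/2)=2^r$,
$$\mu(|B|\geq y)\leq\Pr(\Gamma_r>y\ln2)/Z\leq2^{2r+\lambda-y/2}.$$
Integrating this tail gives $\Ex_\mu|B|\leq4r+2\lambda+3$. By~\eqref{EqOptMatroid}, $\opt\leq\min\{1,r/\lambda\}$. Therefore $1/\rho(\beta)\leq6r+3$.
\end{proof}

\section{Other power indices}\label{SecOther}

The \emph{Holler index} $H$ of a player is proportional to the number of minimal winning coalitions containing it. The \emph{Deegan-Packel index} also weights each such coalition by the reciprocal of its size. All bases have size $r$, so the two indices agree, as noted for SCGs in~\cite{SCG}. Both equal $\pi_e/r$, where $\pi_e$ is the fraction of bases containing $e$.

\begin{proposition}
We have $\rho_n(H)=1/(n-1)$ and $\rho_r^*(H)=1/r$.
\end{proposition}
\begin{proof}
Let $B$ be a cocircuit containing $e$, and let $D$ be a basis without $e$. The unique circuit in $D\cup\{e\}$ meets $B$ in a second element $f$. Exchanging $f$ for $e$ gives a basis containing $e$, which together with $f$ determines $D$. Thus $1-\pi_e\leq(|B|-1)\pi_e$, and so $\pi_e\geq1/|B|$.

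Let $A$ attain the maximum in~\eqref{EqOptMatroid}. Any basis $W$ has at least $r-\rk A$ elements outside $\cl(A)$. Each of them lies in a cocircuit contained in $E\setminus A$. Hence $\pi(W)\geq(r-\rk A)/|E\setminus A|=\opt$, and $\rho(H)\geq1/r$.

For the converse, take the multigraph of Proposition~\ref{PropBanzhafTight}, with $k$ arbitrary. It has $\opt=1$ and $\val(H)=(1+(n-2)/k)/(n-1)$. Let $k\to\infty$.
\end{proof}

\section{Conclusion}\label{SecConc}

We have measured the power indices of spanning connectivity games against the nucleolus, in the role of wiretapping strategies. Table~\ref{TableRatios} lists the results. By this worst-case measure, the Shapley-Shubik index is an asymptotically best choice among fixed semivalues, both on graphs and on matroids.

\begin{table}[h]
\centering
\caption{Worst-case fraction of the optimal interception probability}\label{TableRatios}
\small
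\begin{tabular}{|l|c|c|}\hline
Index&Multigraphs, $n$ nodes&Matroids, rank $r$\\ \hline\hline
Shapley-Shubik&$(\frac12+o(1))\ln\ln n/\ln n$&$(1+o(1))/\ln r$\\ \hline
Any fixed semivalue&$\leq(\frac12+o(1))\ln\ln n/\ln n$&$\leq(1+o(1))/\ln r$\\ \hline
Banzhaf&$(1+o(1))/\log_2n$&$\Theta(1/r)$\\ \hline
Holler, Deegan-Packel&$1/(n-1)$&$1/r$\\ \hline
Semivalue tuned to $n$ or $r$&$\frac12+o(1)$&?\\ \hline
\end{tabular}
\end{table}

We do not claim that the Shapley-Shubik index is the only asymptotically optimal semivalue, and it would be interesting to describe all the measures $\xi$ that attain its constants. We have also not determined how much can be gained on matroids by tuning $\xi$ to the rank. Finally, Example~\ref{ExTwoTerminal} shows that the ratio of the Shapley-Shubik index can be polynomially small when only two terminals must be connected. We leave open the right exponent for that game.

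\end{document}
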